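\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1:}\ }{\hfill$\blacksquare$\par\medskip}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\X{\mathbf{X}} \def\Y{\mathbf{Y}}
\def\K{\mathcal{K}} \def\C{\mathcal{C}} \def\bC{\mathbf{C}}
\def\E{\mathbb{E}} \def\I{\mathbb{I}}
\def\RD{\mathcal{R}_{\rm DF}} \def\RC{\mathcal{R}_{\rm CF}}

\begin{document}
\title{Optimal Multi-Way Relaying with I.I.D.\ Random Codebooks and a Common Downlink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay observes the output of a multiple-access channel and broadcasts over a common rate-limited link, from which each user must recover the messages of all the others. There are no direct links. The users employ independent i.i.d.\ random codebooks, and the relay may apply any map that depends on the codebooks drawn. For finite alphabets, it is shown that this dependence is worthless once the sum rate exceeds the mutual information of the uplink: every relay map does asymptotically as well on freshly drawn codebooks of asymptotically the same rates. For every finite-alphabet uplink, and for the Gaussian uplink with Gaussian codebooks, the achievable region is proved to be the union of the decode-and-forward and compress-and-forward regions. It follows that on a class of binary two-way channels, i.i.d.\ codebooks attain exactly half of the capacity. On the symmetric Gaussian two-way channel, i.i.d.\ Gaussian codebooks fall half a bit short of lattice codes in the high-SNR limit.
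\end{abstract}

\section{Introduction}

A receiver facing a random codebook either decodes it or, when the rate is too high, sees an output that is nearly i.i.d.\ \cite{WuXie,HanVerdu,Cuff}. Wu and Xie \cite{WuXie} studied the second case in order to learn whether a relay that cannot decode can still profit from knowing the codebook, and thereby improve on the compress-and-forward scheme of \cite{CEG}. They showed that this knowledge does not lower the rate of \emph{lossless} compression. A relay, however, need not reproduce its observation. It only has to send something that makes the messages decodable.

The difference is sharpest when several users transmit at once. Suppose that two users exchange messages through a relay that hears $Y=X_1\oplus X_2\oplus N$. If both use the same linear code, of rate just below the capacity of the binary symmetric channel, then the relay cannot decode either message, and its observation has nearly the entropy of an i.i.d.\ sequence. Yet it can decode the sum of the codewords, remove all of the noise, and forward exactly what the users need. This idea goes back to \cite{KM} and underlies compute-and-forward \cite{NG11,Wilson,Nam}. Equipartition of the output therefore does not settle the question.

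It is widely held that independent i.i.d.\ codebooks admit nothing of this kind \cite{NG08}. The usual evidence is that the known relay strategies for such codebooks \cite{RW,Gunduz,NNC} achieve less than linear or lattice codes do. But a relay that knows the codebooks can choose among doubly exponentially many maps, and its output need not resemble a sum of codewords. We know of no earlier converse that covers all of these maps. The converses in \cite{SSSK,SES,AZCS} \emph{assume} that the relay is oblivious of the codebooks. The converse of \cite{BEK} fixes the random ensemble, as we do, but optimizes decoders in a network without relays.

In this paper, we prove such a converse for the multi-way relay channel with full data exchange, no direct links and a common downlink. The number of users is arbitrary. The uplink is any finite-alphabet channel, or the Gaussian channel with Gaussian codebooks. With i.i.d.\ codebooks, the best that a relay can do is to decode all the messages or to compress without looking at the codebooks. Both schemes are known, and so is the converse for oblivious relays \cite{AZCS}. What is new is the removal of the obliviousness assumption. In the two-user Gaussian case, a matching bound on the equal rate holds even if one codebook is arbitrary, provided that it is fixed before the other is drawn. These are statements about single-layer ensembles. We do not treat superposition codebooks, and we do not determine the capacity of the network.

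The obstacle is that the codeword tuples are far from independent. Their number is the product of the codebook sizes, while the number of independent codewords is only the sum. We get around this by observing that the message tuples served by one relay output must form a \emph{matching}, and that the tuples in a matching are independent. This gives just enough concentration for a union bound over a sampled version of the posterior distributions that a relay can induce. The sampling is Maurey's empirical method \cite{Pisier}, and the tail bound for matchings is a form of Janson's bound for disjoint events \cite{Janson}. The plan of replacing a sparse random structure by a dense model comes from combinatorics; see \cite{CG}.

Section \ref{S:Pre} sets up the model and defines typical codebooks. Section \ref{S:results} states three theorems, which are proved in Sections \ref{S:maps}, \ref{S:WHP} and \ref{S:region}. Section \ref{S:loss} treats the Gaussian uplink and compares random codebooks with structured ones.

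\section{Preliminaries}\label{S:Pre}

Consider a fixed set of users $\K=\{1,\ldots,K\}$, $K\ge2$, and a memoryless uplink $p(y|x)$ with $x=(x_1,\ldots,x_K)$. User $k$ has a message $W_k$, uniform on $M_k=2^{nR_k}$ values with $R_k>0$, and sends the length-$n$ codeword $\x_k(W_k)$. The messages are independent. We write $\C$ for the $K$ codebooks together, $\bC$ when they are random, and $\x(w)$ for the codeword tuple selected by $w=(w_1,\ldots,w_K)$. For $T\subseteq\K$, let $R_T=\sum_{k\in T}R_k$, $M_T=\prod_{k\in T}M_k$ and $x_T=(x_k)_{k\in T}$, and let $M=M_\K$. A set $T$ is \emph{proper} if it is neither empty nor $\K$. Logarithms are binary, and rounding of codebook sizes is ignored.

The relay observes the output block $\Y$ and produces $J$ by a possibly randomized \emph{relay map} $f$. Every user receives $J$, and user $k$ estimates $W=(W_1,\ldots,W_K)$ by $g_k(W_k,J)$. Let $P_c(f,\C)$ be the probability that all $K$ estimates are correct, maximized over the decoders. For a downlink of rate $R_0$, let
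\[
P_c^*(\C):=\sup\{P_c(f,\C): f\text{ has at most }2^{nR_0}\text{ outputs}\}.
\]
Thus the relay map is chosen after the codebooks, with full knowledge of them.

In the \emph{i.i.d.\ ensemble} with input distributions $p_1,\ldots,p_K$, all symbols of all codewords are independent, and those of user $k$ have law $p_k$. Single-letter quantities are computed under $p(y|x)\prod_kp_k(x_k)$. With finite alphabets, letters of probability zero are discarded.

\subsection{Matchings and Thin Sets}

It costs nothing to work with a larger class of ensembles. An ensemble is \emph{independent} if its $\sum_kM_k$ codewords are mutually independent. Their laws may differ, and some codewords may be deterministic. Let $\mu_k$ be the average of the laws of the codewords of user $k$. Put $\mu_S=\prod_{k\in S}\mu_k$ and $\mu=\mu_\K$.

Given a relay map $f$, the \emph{reference system} is $(\X,\Y,J)$, where $\X\sim\mu$, $\Y$ is the channel output for $\X$, and $J$ is produced from $\Y$ by $f$. Here $f$ is held fixed, so $\X$ has no relation to the codebooks for which $f$ was designed.

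\begin{definition}
Let $S\subseteq\K$ be nonempty. A set of index tuples $w_S$ is a \emph{matching} if any two of them differ in every coordinate. For a set $G$ of codeword tuples $\x_S$, let $\nu(G)$ be the largest size of a matching all of whose members satisfy $\x_S(w_S)\in G$.
\end{definition}

For any decoders, define
\begin{equation}\label{E:Aj}
A_j:=\{w: g_k(w_k,j)=w\text{ for all }k\}.
\end{equation}
All users are correct exactly when $W\in A_J$. Each $A_j$ is a matching: if $w,w'\in A_j$ and $w_k=w'_k$, then $w=g_k(w_k,j)=w'$. The counterpart of a matching in the reference system is as follows.

\begin{definition}
A set $D$ of tuples $\x$ is \emph{$\gamma$-thin} if, for every proper $S$ and every $\x_S$,
\[
\mu(D|\x_S):=\mu_{S^c}\{\x_{S^c}:\x\in D\}\le\frac{\gamma}{M_{S^c}}.
\]
\end{definition}

\subsection{Typical Codebooks}

Suppose that $\Y$ takes values in a finite set $\mathcal{Y}_n$. Let $p(\y)$ be its law in the reference system, assumed positive, and let $\Lambda(\x,\y)=p(\y|\x)/p(\y)$. The following condition expresses that the sum rate is above what the uplink supports.

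\emph{Condition (A):} For all large $n$, $\ln|\mathcal{Y}_n|\le n^2$. There are $\delta>0$ and numbers $L=L_n$ with $1\le L\le M2^{-\delta n}$ such that
\[
\beta_n:=\Pr(\Lambda(\X,\Y)>L)\to0 .
\]

For finite alphabets and the i.i.d.\ ensemble, (A) holds whenever $R_\K>I(X;Y)$. Indeed, take $\delta=(R_\K-I(X;Y))/2$ and $L=2^{n(I(X;Y)+\delta)}$, and use the law of large numbers.

Assume (A), and put $\tilde\Lambda=\Lambda\,\I(\Lambda\le L)$ and $\eta=1/n$. Let $u_\ell=\eta(1+\eta)^\ell$, and let $\ell^*$ be the least integer with $u_{\ell^*}\ge L$. Since $L\le M=2^{O(n)}$, we have $\ell^*=O(n^2)$. From now on, $\ell$ ranges over $0,\ldots,\ell^*-1$, so that $u_\ell<L$. Set $s_\ell=\lceil n^4L/u_\ell\rceil$.

A \emph{test set of level $\ell$} is a set of the form
\begin{equation}\label{E:test}
E=\Big\{\x:\frac1{s_\ell}\sum_{i=1}^{s_\ell}\tilde\Lambda(\x,\y_i)>(1-\eta)u_\ell\Big\},\qquad \y_1,\ldots,\y_{s_\ell}\in\mathcal{Y}_n .
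\end{equation}
For proper $S$, let $H_S(E)=\{\x_S:\mu(E|\x_S)>n^2/M_{S^c}\}$. The \emph{core} of $E$ is
\[
E^\circ:=\{\x\in E:\x_S\notin H_S(E)\text{ for all proper }S\}.
\]
By construction, $E^\circ$ is $n^2$-thin. None of these sets depends on the codebooks drawn.

\begin{definition}\label{D:typ}
The codebooks $\C$ are \emph{typical} if
\begin{enumerate}
\item $\displaystyle\kappa(\C):=\frac1M\sum_w\sum_{\y}p(\y|\x(w))\,\I(\Lambda(\x(w),\y)>L)\le\sqrt{\beta_n}$;
\item for every $\ell$ and every test set $E$ of level $\ell$,
\[
\nu(E)\le(1+\eta)M\mu(E^\circ)+5\cdot2^K\frac{M}{n^2u_\ell}.
\]
\end{enumerate}
\end{definition}

\section{Main Results}\label{S:results}

The first theorem says that no relay map can exploit typical codebooks. The second says that random codebooks are typical. The third gives the resulting rate region.

\begin{theorem}\label{T:maps}
Consider an independent ensemble satisfying (A). There is a sequence $\epsilon_n\to0$ with the following property for all large $n$. For all typical $\C$ and every relay map $f$, with any output alphabet, there are $n^5$-thin sets $D_j$ such that
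\begin{equation}\label{E:transfer}
P_c(f,\C)\le\Pr(\X\in D_J)+\epsilon_n ,
\end{equation}
where the probability is taken in the reference system. Moreover,
\begin{equation}\label{E:fresh}
P_c(f,\C)\le\E\,P_c(f,\bC')+\epsilon_n+\frac{2^K}{n},
\end{equation}
where $\bC'$ consists of fresh codebooks, with $\lfloor M_k/n^6\rfloor$ codewords drawn independently from $\mu_k$ for each user $k$.
\end{theorem}

\begin{theorem}\label{T:whp}
For an independent ensemble satisfying (A), $\Pr(\bC\text{ is typical})\to1$.
\end{theorem}

Let $\RD$ be the set of rate tuples satisfying
\begin{align*}
R_T&\le I(X_T;Y|X_{T^c})&&\text{for all nonempty }T\subseteq\K,\\
R_T&\le R_0&&\text{for all proper }T.
\end{align*}
Let $\RC$ be the closure of the set of rate tuples satisfying
\begin{equation}\label{E:CF}
R_T\le\min\{I(X_T;U|X_{T^c}),\ R_0-I(U;Y|X)\}\qquad\text{for all proper }T,
\end{equation}
for some finite-valued $U$ such that $X\to Y\to U$ is a Markov chain.

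\begin{theorem}\label{T:region}
Consider a finite-alphabet uplink, any input distributions $p_1,\ldots,p_K$, and the i.i.d.\ ensemble with positive rates. Then, in probability,
\[
P_c^*(\bC)\to
\begin{cases}
1&\text{if $(R_1,\ldots,R_K)$ is in the interior of $\RD\cup\RC$,}\\
0&\text{if $(R_1,\ldots,R_K)\notin\RD\cup\RC$.}
\end{cases}
\]
\end{theorem}

\section{Relay Maps under Typical Codebooks}\label{S:maps}

Each output of the relay induces a posterior distribution $Q$ on $\mathcal{Y}_n$. To any such distribution we attach the function
\begin{equation}\label{E:q}
q(\x)=\sum_\y Q(\y)\tilde\Lambda(\x,\y).
\end{equation}
Since $\int\Lambda(\x,\y)\,\mu(d\x)=1$ for every $\y$, we have $0\le q\le L$ and $\int q\,d\mu\le1$. We need two lemmas on these functions. In both, $n$ is large, and the bounds are uniform in $Q$ and $\C$. Put $\lambda=(1+\eta)/(1-\eta)$.

\begin{lemma}\label{L:cover}
For all $\C$, $Q$ and $\ell$, there is a test set $E$ of level $\ell$ such that
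\begin{enumerate}
\item $\x(w)\in E$ for every $w$ with $q(\x(w))>u_\ell$;
\item $\mu(E\cap\{\lambda q\le u_\ell\})\le3e^{-n^2/6}$.
\end{enumerate}
\end{lemma}

\begin{pf}
Draw $\y_1,\ldots,\y_{s_\ell}$ in (\ref{E:test}) independently from $Q$. For fixed $\x$, the variables $\tilde\Lambda(\x,\y_i)/L$ lie in $[0,1]$, and their sum has mean $s_\ell q(\x)/L$.

If $q(\x)>u_\ell$, this mean is at least $n^4$. The Chernoff bound for the lower tail gives
\[
\Pr(\x\notin E)\le e^{-\eta^2n^4/2}=e^{-n^2/2}.
\]
If $\lambda q(\x)\le u_\ell$, the mean is at most $m:=s_\ell u_\ell/(\lambda L)$, and $m\ge n^4/2$. Membership in $E$ requires the sum to exceed $(1+\eta)m$, so
\[
\Pr(\x\in E)\le e^{-\eta^2m/3}\le e^{-n^2/6}.
\]
By the union bound, 1) fails with probability at most $Me^{-n^2/2}<1/2$. By Markov's inequality, 2) fails with probability at most $1/3$. Some choice therefore satisfies both.
\end{pf}

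Let $\mathcal{D}$ be the finite family of all unions $\bigcup_\ell E_\ell^\circ$, where $E_\ell$ is a test set of level $\ell$. Every member of $\mathcal{D}$ is $\ell^*n^2$-thin, and hence $n^5$-thin.

\begin{lemma}\label{L:dense}
If $\C$ is typical, then for every $Q$ and every matching $A$ of message tuples,
\[
\frac1M\sum_{w\in A}q(\x(w))\le\max_{D\in\mathcal{D}}\int_Dq\,d\mu+O(1/n).
\]
\end{lemma}

\begin{pf}
Since $u_0=\eta$ and $u_{\ell+1}-u_\ell=\eta u_\ell$, telescoping gives
\begin{align}
a&\le\eta+\sum_\ell\eta u_\ell\,\I(a>u_\ell)&&\text{for }0\le a\le L,\label{E:layer1}\\
\sum_\ell\eta u_\ell\,\I(a>u_\ell)&\le(1+\eta)a&&\text{for }a\ge0,\label{E:layer2}
\end{align}
as well as $\sum_\ell\eta u_\ell\le2L$. Take $E_\ell$ from Lemma \ref{L:cover}, and let $D=\bigcup_\ell E_\ell^\circ$. Then
\begin{align}
\frac1M\sum_{w\in A}q(\x(w))
&\le\eta+\sum_\ell\eta u_\ell\frac{\nu(E_\ell)}{M}\label{(a)}\\
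&\le\eta+(1+\eta)\sum_\ell\eta u_\ell\,\mu(E_\ell^\circ)+5\cdot2^K\frac{\eta\ell^*}{n^2}\label{(b)}\\
&\le(1+\eta)\sum_\ell\eta u_\ell\,\mu(D\cap\{\lambda q>u_\ell\})+O(1/n)\label{(c)}\\
&\le(1+\eta)^2\lambda\int_Dq\,d\mu+O(1/n).\label{(d)}
\end{align}

(\ref{(a)}) follows from (\ref{E:layer1}) and $|A|\le M$, because by Lemma \ref{L:cover} the members of $A$ with $q(\x(w))>u_\ell$ form a matching inside $E_\ell$.

(\ref{(b)}) is part 2) of Definition \ref{D:typ}.

(\ref{(c)}) uses part 2) of Lemma \ref{L:cover}, together with $\ell^*=O(n^2)$ and $Le^{-n^2/6}=o(1/n)$.

(\ref{(d)}) is (\ref{E:layer2}) with $a=\lambda q(\x)$.

Finally, $(1+\eta)^2\lambda=1+O(1/n)$ and $\int q\,d\mu\le1$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{T:maps}]
Fix a typical $\C$, a relay map and decoders, and let $A_j$ be as in (\ref{E:Aj}). Let $q_j$ be the function (\ref{E:q}) for the posterior of $\Y$ given $J=j$ in the reference system. Let $D_j$ be the first member of $\mathcal{D}$ that maximizes $\int_Dq_j\,d\mu$. As $\mathcal{D}$ is finite, this choice is measurable in $j$.

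On $\{\Lambda\le L\}$ we have $p(\y|\x)=p(\y)\tilde\Lambda(\x,\y)$. With expectations taken in the reference system, the probability of correct decoding with $\C$ is therefore
\begin{align*}
\frac1M\sum_w\sum_\y p(\y|\x(w))\Pr(w\in A_J|\Y=\y)
&\le\kappa(\C)+\E\Big[\frac1M\sum_{w\in A_J}\tilde\Lambda(\x(w),\Y)\Big]\\
&=\kappa(\C)+\E\Big[\frac1M\sum_{w\in A_J}q_J(\x(w))\Big]\\
&\le\sqrt{\beta_n}+\E\int_{D_J}q_J\,d\mu+O(1/n),
\end{align*}
where the last step is Lemma \ref{L:dense}. Since $\tilde\Lambda\le\Lambda$,
\[
\E\int_{D_J}q_J\,d\mu\le\sum_\y\int p(\y|\x)\Pr(\x\in D_J|\Y=\y)\,\mu(d\x)=\Pr(\X\in D_J).
\]
This proves (\ref{E:transfer}).

With $\bC'$, let each user output a message tuple that agrees with its own message and whose codewords lie in $D_J$. Averaged over $\bC'$, the transmitted codewords and $J$ follow the reference system. Consider a tuple that differs from the true one exactly on a proper set $T$. Its codewords on $T$ are independent of $(\X,J)$, so it lies in $D_J$ with probability at most $n^5/M_T$. There are at most $M_T/n^6$ such tuples for each $T$. A union bound gives (\ref{E:fresh}).
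\end{pf}

\section{Typical Codebooks Appear with High Probability}\label{S:WHP}

The number of codeword tuples in a given set can fluctuate strongly, because one codeword takes part in many tuples. The size of a largest matching does not have this defect.

\begin{lemma}\label{L:tail}
For an independent ensemble, nonempty $S\subseteq\K$, a fixed set $G$ of tuples $\x_S$, and $r>0$,
\[
\Pr\big(\nu(G)\ge(1+\eta)M_S\,\mu_S(G)+r\big)\le e^{-\eta r/2}.
\]
\end{lemma}

\begin{pf}
Let $\pi(w_S)$ be the probability that the codeword tuple of $w_S$ lies in $G$. Then $\sum_{w_S}\pi(w_S)=M_S\mu_S(G)$. Every subset of a largest matching inside $G$ is again a matching inside $G$, so
\[
(1+\eta)^{\nu(G)}\le\sum_{A\text{ a matching}}\eta^{|A|}\,\I(\x_S(w_S)\in G\text{ for all }w_S\in A).
\]
The members of a matching have no codeword in common, so their codeword tuples are independent. Hence
\[
\E(1+\eta)^{\nu(G)}\le\sum_{A\text{ a matching}}\ \prod_{w_S\in A}\eta\pi(w_S)\le\prod_{w_S}(1+\eta\pi(w_S))\le e^{\eta M_S\mu_S(G)}.
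\]
Now apply Markov's inequality, using $\ln(1+\eta)\ge\eta/(1+\eta)\ge\eta/2$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{T:whp}]
Since $\E\,\kappa(\bC)=\beta_n$, part 1) of Definition \ref{D:typ} fails with probability at most $\sqrt{\beta_n}$.

For part 2), fix a test set $E$ of level $\ell$, and put $r_\ell=M/(n^2u_\ell)$. The average in (\ref{E:test}) has $\mu$-integral at most one, so $\mu(E)\le2/u_\ell$. By Markov's inequality, for each proper $S$,
\[
M_S\,\mu_S(H_S(E))\le M_S\,\mu(E)\frac{M_{S^c}}{n^2}\le2r_\ell .
\]
Apply Lemma \ref{L:tail} with $r=r_\ell$ to $E^\circ$ and to each $H_S(E)$. Except with probability $2^Ke^{-\eta r_\ell/2}$,
\[
\nu(E^\circ)\le(1+\eta)M\mu(E^\circ)+r_\ell\qquad\text{and}\qquad\nu(H_S(E))\le5r_\ell\ \text{ for all proper }S.
\]
Each member of a matching inside $E$ either lies in $E^\circ$ or has its $S$-part in $H_S(E)$ for some proper $S$. Projecting a matching onto $S$ gives a matching of the same size. Therefore
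\[
\nu(E)\le\nu(E^\circ)+\sum_{S\text{ proper}}\nu(H_S(E))\le(1+\eta)M\mu(E^\circ)+5\cdot2^Kr_\ell .
\]

There are at most $|\mathcal{Y}_n|^{s_\ell}\le\exp(2n^6L/u_\ell)$ test sets of level $\ell$. On the other hand, (A) gives $\eta r_\ell/2\ge2^{\delta n}L/(2n^3u_\ell)$. Thus part 2) fails with probability at most
\[
2^K\sum_\ell\exp\Big(-\frac{L}{u_\ell}\Big(\frac{2^{\delta n}}{2n^3}-2n^6\Big)\Big).
\]
This tends to zero, because $L/u_\ell\ge1$ and $\ell^*=O(n^2)$.
\end{pf}

\section{Proof of Theorem \ref{T:region}}\label{S:region}

The direct part is standard, and is recalled in Appendix \ref{A:ach}. For the converse, we first state two lemmas on the reference system. The second is proved in Appendix \ref{A:blow}.

\begin{lemma}\label{L:fano}
Suppose that the sets $D_j$ are $\gamma$-thin and that $I(\Y;J)\le nR_0$. Then, for every proper $T$,
\begin{align}
I(\X_T;J|\X_{T^c})&\ge\Pr(\X\in D_J)\log\frac{M_T}{\gamma}-1,\label{E:f1}\\
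I(\X_T;J|\X_{T^c})+I(\Y;J|\X)&\le nR_0.\label{E:f2}
\end{align}
\end{lemma}

\begin{pf}
Since $\X_T$ and $\X_{T^c}$ are independent, $I(\X_T;J|\X_{T^c})$ is the divergence of the true law from the law in which $\X_T$ is independent of $(\X_{T^c},J)$. Under the latter, the event $\{\X\in D_J\}$ has probability at most $\gamma/M_T$. Data processing with respect to this event gives (\ref{E:f1}). By the chain rule, the left side of (\ref{E:f2}) is at most $I(\X,\Y;J)=I(\Y;J)$.
\end{pf}

\begin{lemma}\label{L:blow}
Consider finite alphabets and the i.i.d.\ ensemble, and fix $c>0$. Suppose that a relay map with finitely many outputs and $n^5$-thin sets $D_j$ satisfy $\Pr(\X\in D_J)\ge c$. Then there are a relay map with the same output alphabet, producing $J'$, and $2^{o(n)}$-thin sets $D'_j$ such that $\Pr(\X\in D'_{J'})\ge1-o(1)$. The terms $o(\cdot)$ depend only on $c$ and the input distributions.
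\end{lemma}

Now let the rate tuple lie outside $\RD\cup\RC$. We distinguish two cases.

\subsection{When $R_\K\le I(X;Y)$}\label{S:cut}

Some constraint of $\RD$ with a proper $T$ must be violated. Put $S=T^c$. As $A_j$ is a matching, it contains at most one tuple for each value of $w_S$.

If $R_T>R_0$, then the probability of correct decoding is at most $\sum_j|A_j|/M\le2^{nR_0}/M_T\to0$.

Otherwise, $R_T>I(X_T;Y|X_S)+\delta'$ for some $\delta'>0$. Let $p(\y|\x_S)$ be the conditional law in the reference system, and split according to whether $p(\y|\x)>M_T2^{-n\delta'}p(\y|\x_S)$. For every relay map, this gives
\[
P_c(f,\C)\le\frac1M\sum_w\sum_\y p(\y|\x(w))\,\I\Big(\frac{p(\y|\x(w))}{p(\y|\x_S(w_S))}>M_T2^{-n\delta'}\Big)+2^{-n\delta'}.
\]
The right side does not involve $f$, and its mean over $\bC$ vanishes by the law of large numbers.

In both subcases, $P_c^*(\bC)\to0$ in probability.

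\subsection{When $R_\K>I(X;Y)$}

Condition (A) holds. By Theorem \ref{T:whp}, it suffices to show that $P_c^*(\C)\to0$ uniformly over typical $\C$. Suppose not. By Theorem \ref{T:maps} and Lemma \ref{L:blow}, along a subsequence there are relay maps with at most $2^{nR_0}$ outputs, and $2^{o(n)}$-thin sets $D_j$, such that $\Pr(\X\in D_J)\to1$. Lemma \ref{L:fano} then gives, for all proper $T$,
\begin{equation}\label{E:multi}
n(R_T-o(1))\le I(\X_T;J|\X_{T^c})\le nR_0-I(\Y;J|\X).
\end{equation}

In the reference system, the pairs $(X_{(i)},Y_i)$ are i.i.d., where $X_{(i)}$ denotes the $K$ inputs at time $i$. We can therefore proceed as for an oblivious relay \cite{SSSK,AZCS}. Let $U_i=(J,(X_{(t)})_{t\ne i})$. Then $X_{(i)}\to Y_i\to U_i$ is a Markov chain, and the chain rule gives
\begin{align*}
I(\X_T;J|\X_{T^c})&\le\sum_{i=1}^nI(X_{(i),T};U_i|X_{(i),T^c}),\\
I(\Y;J|\X)&=\sum_{i=1}^nI(Y_i;U_i,Y^{i-1}|X_{(i)})\ge\sum_{i=1}^nI(Y_i;U_i|X_{(i)}).
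\end{align*}
Let $V$ be an independent time index, uniform on $\{1,\ldots,n\}$, and set $(X,Y,U)=(X_{(V)},Y_V,(U_V,V))$. By (\ref{E:multi}), the inequalities (\ref{E:CF}) hold with $R_T-o(1)$ in place of $R_T$, with the same $U$ for all $T$. Since $\RC$ is closed, it contains the rate tuple. This contradiction proves Theorem \ref{T:region}.

\section{Rates Lost by Random Codebooks}\label{S:loss}

We now compare i.i.d.\ codebooks with structured ones on the two standard uplinks of compute-and-forward.

\subsection{The Binary Uplink}

\begin{theorem}\label{T:binary}
Let $K=2$ and $Y=X_1\oplus X_2\oplus N$, where $N$ is Bernoulli$(\rho)$ with $1/4\le\rho<1/2$. Let $R_0=C:=1-h_2(\rho)$, where $h_2$ is the binary entropy. The supremum of the equal rates achievable by i.i.d.\ ensembles, over all input distributions and all relay maps, is $C/2$. The equal-rate capacity is $C$.
\end{theorem}

\begin{pf}
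No rate exceeds $R_0$. Every rate below $C$ is achieved by a common linear code, with the relay decoding and forwarding the sum of the messages \cite{NG08}.

If $(R,R)\in\RD$, then $2R\le I(X;Y)\le C$, and uniform inputs attain this bound. For $\RC$, it suffices to show that
\begin{equation}\label{E:bin}
I(X;U)\le I(U;Y|X)
\end{equation}
for all inputs and all $U$. Indeed, (\ref{E:CF}) then gives $R\le I(X_1;U|X_2)\le I(U;Y|X)\le C-R$.

Write $p(u|y)=v(u)(1+(-1)^yt(u))$, where $v$ is the law of $U$ for uniform $Y$, and let $\tau=\sum_uv(u)t(u)^2$. We work in nats. Given $X=x$, the law of $U$ is $v(u)(1\pm(1-2\rho)t(u))$. Bounding its divergence from $v$ by the $\chi^2$-divergence gives
\[
I(X;U)\le(1-2\rho)^2\tau .
\]
For uniform $Y$ we have $I(U;Y)\ge\tau/2$, because $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$. Given $X=x$, the law of $Y$ is a mixture of the uniform law, with weight $2\rho$, and a point mass. By concavity of mutual information,
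\[
I(U;Y|X)\ge\rho\tau .
\]
Since $(1-2\rho)^2\le\rho$ in the stated range, (\ref{E:bin}) follows.
\end{pf}

\subsection{The Gaussian Uplink}

Let $Y=\sum_kX_k+N$ with $N\sim\mathcal{N}(0,1)$. Write $P_T=\sum_{k\in T}P_k$ for powers $P_k>0$, and $\mathsf{C}(a)=\frac12\log(1+a)$. For inputs $\mathcal{N}(0,P_k)$, the region $\RD$ is defined as before, with $I(X_T;Y|X_{T^c})=\mathsf{C}(P_T)$. Let $\RC^{\rm G}$ be the set of rate tuples such that, for some $\theta\in[0,R_0]$,
\[
R_T\le\min\{\mathsf{C}(P_T(1-2^{-2\theta})),\ R_0-\theta\}\qquad\text{for all proper }T.
\]
We say that the users \emph{fail} if $\Pr(P_c^*(\bC)\le1-\epsilon)\to1$ for some $\epsilon>0$.

\begin{theorem}\label{T:gauss}
Consider the Gaussian uplink with positive rates.
\begin{enumerate}
\item For the i.i.d.\ ensemble with inputs $\mathcal{N}(0,P_k)$, $P_c^*(\bC)\to1$ in probability in the interior of $\RD\cup\RC^{\rm G}$. Outside $\RD\cup\RC^{\rm G}$, the users fail.
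\item Let $K=2$. Let user 2 have any deterministic codebook whose codewords satisfy $\|\x_2\|^2\le nP_2$, and let user 1 have an i.i.d.\ $\mathcal{N}(0,P_1)$ codebook. The users fail if
\[
R_1+R_2>\mathsf{C}(P_1+P_2)\qquad\text{and}\qquad R_1>\frac12\log\frac{1+P_1}{1+P_12^{-2R_0}}.
\]
\end{enumerate}
\end{theorem}

\begin{pf}
Achievability follows from Appendix \ref{A:ach}, with $U$ equal to $Y$ plus independent Gaussian noise of variance $1/(2^{2\theta}-1)$. If $R_\K\le\mathsf{C}(P_\K)$, the converse in 1) is the argument of Section \ref{S:cut}, with integrals in place of sums. So assume $R_\K=\mathsf{C}(P_\K)+3\delta$ with $\delta>0$. Both ensembles are independent, and we treat them together.

\emph{Reduction to a finite output.} Divide $[-n,n)$ into cells of length $n^{-2}$, and add one overflow cell. Let $[\Y]$ be the symbolwise quantization of $\Y$. The logarithm of the number of its values is $O(n\log n)$.

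From $[\Y]$, form $\Y'$ by drawing each symbol uniformly from its cell, and using $0$ on overflow. On a cell, the $L^1$ distance between the Gaussian density $\varphi$ and its average is at most $n^{-2}$ times the integral of $|\varphi'|$ over the cell. Also, $\int|\varphi'|\le1$. Hence, given $\C$, the total variation distance between the laws of $(W,\Y)$ and $(W,\Y')$ is at most
\[
\frac1n+\sum_{i=1}^n\Pr(|Y_i|\ge n\,|\,\C).
\]
The mean of this bound over $\bC$ is at most $1/n+\E\|\Y\|^2/n^2=O(1/n)$. With probability tending to one, we may thus replace every relay map by a randomized map of $[\Y]$, at a uniform cost $o(1)$.

\emph{Condition (A).} Let $\Lambda$ be the likelihood ratio of the quantized channel. Let $\hat\Lambda(\x,\y)=p(\y|\x)/\psi(\y)$, where $\psi$ is the density of $n$ i.i.d.\ $\mathcal{N}(0,1+P_\K)$ variables. In the reference system,
\[
\E\frac{\Lambda(\X,[\Y])}{\hat\Lambda(\X,\Y)}=\iint\Lambda(\x,[\y])\,\mu(d\x)\,\psi(\y)\,d\y=1 ,
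\]
so $\Pr(\Lambda>2^{n\delta}\hat\Lambda)\le2^{-n\delta}$. Furthermore,
\[
\frac1n\log\hat\Lambda=\mathsf{C}(P_\K)+\frac{\log e}{2n}\Big(\frac{\|\Y\|^2}{1+P_\K}-\|\mathbf{N}\|^2\Big).
\]
In both ensembles, $\|\Y\|^2/n\le1+P_\K+o(1)$ and $\|\mathbf{N}\|^2/n\to1$ in probability. Thus (A) holds with $L=2^{n(\mathsf{C}(P_\K)+2\delta)}$.

\emph{The reference system.} Suppose that the users do not fail. By Theorems \ref{T:maps} and \ref{T:whp}, along a subsequence there are relay maps with at most $2^{nR_0}$ outputs, and $n^5$-thin sets, such that $\Pr(\X\in D_J)\to1$. A map of $[\Y]$ is also a map of $\Y$. Put
\[
b_T=\frac1nI(\X_T;J|\X_{T^c}),\qquad\theta=\frac1nI(\Y;J|\X).
\]
Lemma \ref{L:fano} gives $R_T-o(1)\le b_T\le R_0-\theta$ for all proper $T$.

Let $T$ be any proper set in case 1), and let $T=\{1\}$ in case 2). We use the entropy power inequality as in \cite{Oohama}. Put $\mathbf{S}=\sum_{k\in T}\X_k$, $\mathbf{Z}=\mathbf{S}+\mathbf{N}$ and $\alpha=P_T/(1+P_T)$. Then $\mathbf{S}=\alpha\mathbf{Z}+\mathbf{G}$, where $\mathbf{G}$ is i.i.d.\ $\mathcal{N}(0,\alpha)$ and independent of $(\mathbf{Z},\X_{T^c},J)$. Moreover,
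\[
I(\mathbf{S};J|\X_{T^c})=nb_T,\qquad I(\mathbf{Z};J|\X_{T^c})=n(b_T+\theta).
\]
The entropy power inequality, conditioned on $(J,\X_{T^c})$, yields
\[
P_T2^{-2b_T}\ge\alpha^2(1+P_T)2^{-2(b_T+\theta)}+\alpha ,
\]
which rearranges to
\begin{equation}\label{E:epi}
2^{2b_T}\le1+P_T(1-2^{-2\theta}).
\end{equation}

In case 1), pass to a further subsequence on which $\theta$ converges. The rate tuple then lies in $\RC^{\rm G}$, which proves the converse. In case 2), substituting $\theta\le R_0-b_T$ in (\ref{E:epi}) gives $2^{2b_T}\le(1+P_1)/(1+P_12^{-2R_0})$. This contradicts the assumption on $R_1$.
\end{pf}

\begin{remark}
The downlink may also be noisy. Suppose that the relay reaches every user through $n$ uses of a memoryless channel, with the same transition law and capacity $R_0$ for all users. The channel is discrete in the setting of Theorem \ref{T:region}, and Gaussian with a power constraint on each relay codeword in that of Theorem \ref{T:gauss}.

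The error probability of each user depends only on its own marginal channel, so all users may be given the same output $J$. Theorem \ref{T:maps} allows any alphabet for $J$, and Lemma \ref{L:fano} needs only $I(\Y;J)\le nR_0$. When the error vanishes, Lemma \ref{L:blow} is not needed, and $R_T\le R_0$ follows from Fano's inequality. Conversely, a channel code carries the relay's index. The regions for vanishing error are therefore unchanged. We claim no strong converse for a noisy downlink.
\end{remark}

In particular, consider the symmetric Gaussian two-way relay channel, with $P_1=P_2=P$ and $R_0=\mathsf{C}(P)$. By Theorem \ref{T:gauss}, the optimal equal rate with i.i.d.\ Gaussian codebooks is exactly
\[
\max\Big\{\frac14\log(1+2P),\ \frac12\log\frac{(1+P)^2}{1+2P}\Big\}.
\]
It cannot be exceeded by replacing one of the two codebooks with any codebook that meets the power constraint and is fixed in advance. Nested lattice codes at both users achieve $\frac12\log(\frac12+P)$ \cite{Wilson,Nam}. This is strictly larger for every $P>3/2$, and the difference tends to half a bit as $P\to\infty$.

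\appendices
\section{The Direct Part}\label{A:ach}

Both regions are closed under lowering the rates, so an interior point of their union is an interior point of one of them.

In the interior of $\RD$, the relay decodes $W$, by the coding theorem for the multiple-access channel. It then sends the bin of $W$ under a random binning of rate $R_0$. User $k$ has only $M/M_k$ candidates, and $R_\K-R_k<R_0$, so it finds $W$ with high probability.

For $\RC$ we use compress-and-forward with joint decoding \cite{NNC,SSSK,AZCS}. Fix $U$ for which (\ref{E:CF}) holds strictly, and a small $\delta>0$. Write $I_T=I(X_T;U|X_{T^c})$. Draw $2^{n(I(U;Y)+\delta)}$ i.i.d.\ sequences $\mathbf{U}(l)$, and place them independently and uniformly in $2^{nR_0}$ bins. The relay picks $l$ with probability proportional to $p(\Y|\mathbf{U}(l))$, and sends its bin.

Average over all codebooks. By the soft-covering lemma, as used in \cite{SCP}, the joint law is within $o(1)$ in total variation of the following one. The index $l$ is uniform, $(\x(W),\Y)$ is generated from $\mathbf{U}(l)$ by $p(x,y|u)$, and all other codewords are independent of these.

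Call $(w,l')$ \emph{accepted} if $l'$ is in the announced bin and
\[
\frac{p(\mathbf{U}(l')|\x(w))}{p(\mathbf{U}(l')|\x_{T^c}(w_{T^c}))}>2^{n(I_T-\delta)}\qquad\text{for all nonempty }T\subseteq\K .
\]
Each user outputs an accepted tuple that agrees with its own message. The true pair is accepted with probability tending to one. Let $w$ differ from $W$ exactly on a proper set $T$. By Markov's inequality, $(w,l)$ is accepted with probability at most $2^{-n(I_T-\delta)}$. For $l'\ne l$, the pair $(w,l')$ is accepted with probability at most $2^{-n(R_0+I(X;U)-\delta)}$. Since $I(U;Y)-I(X;U)=I(U;Y|X)$, the error probability is at most
\[
o(1)+\sum_{T\text{ proper}}\Big(2^{n(R_T-I_T+\delta)}+2^{n(R_T-R_0+I(U;Y|X)+2\delta)}\Big),
\]
which vanishes for small $\delta$. The same argument applies with Gaussian densities.

\section{Proof of Lemma \ref{L:blow}}\label{A:blow}

Let $r=\lceil n^{2/3}\rceil$, and let $\Gamma^rG$ be the set of sequences that differ from some member of $G$ in at most $r$ time positions. We use the blowing-up lemma \cite{Marton} in the following form: if a product measure on $n$ coordinates gives $G$ mass at least $c/2$, then it gives $\Gamma^rG$ mass at least $1-o(1)$, where $o(1)$ depends only on $c$.

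Let $G=\{\y:\max_j\Pr(\X\in D_j|\y)\ge c/2\}$. Since $\X\to\Y\to J$ is a Markov chain, the hypothesis gives $\Pr(\Y\in G)\ge c/2$. Hence $\Pr(\Y\in\Gamma^rG)\ge1-o(1)$.

For $\y\in\Gamma^rG$, choose $\y'\in G$ within distance $r$, and let the new relay map send an index $j$ with $\Pr(\X\in D_j|\y')\ge c/2$. Define the map arbitrarily elsewhere. The law of $\X$ given $\y'$ is a product measure, so
\[
\Pr(\X\in\Gamma^rD_j|\y')\ge1-o(1).
\]
The laws of $\X$ given $\y$ and given $\y'$ can be coupled so as to differ in at most $r$ positions. With $D'_j=\Gamma^{2r}D_j$, it follows that $\Pr(\X\in D'_{J'})\ge1-o(1)$.

It remains to check thinness. Let $B=2^{o(n)}$ be the size of a Hamming ball of radius $2r$ among the tuples $\x$, and let $p_{\min}=\min_x\prod_kp_k(x_k)$. Fix a proper $S$ and $\x_S$. If $\x\in D'_j$, then some $\x'\in D_j$ lies within distance $2r$ of $\x$. There are at most $B$ choices of $\x'_S$. Each $\x'_{S^c}$ accounts for at most $B$ sequences $\x_{S^c}$, and each of these has probability at most $p_{\min}^{-2r}\mu_{S^c}(\x'_{S^c})$. Therefore
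\[
\mu(D'_j|\x_S)\le B^2p_{\min}^{-2r}\frac{n^5}{M_{S^c}}=\frac{2^{o(n)}}{M_{S^c}},
\]
as required.

\begin{thebibliography}{99}

\bibitem{WuXie} X. Wu and L.-L. Xie, ``Asymptotic equipartition property of output when rate is above capacity,'' arXiv:0908.4445, 2009.

\bibitem{HanVerdu} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.

\bibitem{Cuff} P. Cuff, ``Soft covering with high probability,'' arXiv:1605.06396, 2016.

\bibitem{CEG} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.

\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.

\bibitem{NG11} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

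\bibitem{Wilson} M. P. Wilson, K. Narayanan, H. D. Pfister, and A. Sprintson, ``Joint physical layer coding and network coding for bidirectional relaying,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{Nam} W. Nam, S.-Y. Chung, and Y. H. Lee, ``Capacity of the Gaussian two-way relay channel to within 1/2 bit,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{NG08} B. Nazer and M. Gastpar, ``The case for structured random codes in network capacity theorems,'' arXiv:0802.0342, 2008.

\bibitem{RW} B. Rankov and A. Wittneben, ``Achievable rate regions for the two-way relay channel,'' in \emph{Proc. IEEE ISIT}, 2006.

\bibitem{Gunduz} D. G\"und\"uz, A. Yener, A. Goldsmith, and H. V. Poor, ``The multiway relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.

\bibitem{NNC} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

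\bibitem{SSSK} A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.

\bibitem{SES} O. Simeone, E. Erkip, and S. Shamai, ``On codebook information for interference relay channels with out-of-band relaying,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{AZCS} I. Estella Aguerri, A. Zaidi, G. Caire, and S. Shamai, ``On the capacity of cloud radio access networks with oblivious relaying,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019; arXiv:1710.09275.

\bibitem{BEK} B. Bandemer, A. El Gamal, and Y.-H. Kim, ``Optimal achievable rates for interference networks with random codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--81.

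\bibitem{Janson} S. Janson, ``Poisson approximation for large deviations,'' \emph{Random Structures and Algorithms}, vol. 1, 1990.

\bibitem{CG} D. Conlon and W. T. Gowers, ``Combinatorial theorems in sparse random sets,'' \emph{Ann. of Math.}, vol. 184, 2016.

\bibitem{Oohama} Y. Oohama, ``The rate-distortion function for the quadratic Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.

\bibitem{SCP} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.

\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.

\end{thebibliography}
\end{document}
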